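\documentclass[reqno,10pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{pf}{\medskip\par\noindent{\it Proof\ }:}{\hfill$\Box$\medskip\par}
\newenvironment{pf*}[1]{\medskip\par\noindent{\it Proof of #1\ }:}{\hfill$\Box$\medskip\par}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\T{\mathbb{T}}
\def\D{\mathbb{D}}
\def\poly{\mathrm{poly}}
\renewcommand{\theenumi}{\roman{enumi}}

\begin{document}
\begin{center}
\sc\Large
A Perturbed Sums of Squares Theorem with Rational Multipliers: Polylogarithmic Degree in Fixed Dimension
\end{center}
\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}
\begin{center}
\textbf{Abstract}\\
\smallskip
\begin{minipage}[t]{12cm}
Muramatsu, Waki and Tun\c{c}el certify lower bounds for a Polynomial Optimization Problem (POP) by adding a penalty and a small perturbation to the objective. They suggest that rational penalties might lower the degree. We prove that, if the objective also receives a multiplier, the dependence on the accuracy improves exponentially.

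Our multipliers are explicit univariate rational functions that do not depend on the instance. Suppose that at every point of a box, one of $m$ normalized inequalities of degree at most $d$ in $n$ variables fails by at least $\epsilon$. Then the perturbed penalty, with its denominator cleared, is a sum of squares (SOS) at a degree which, for fixed $n$, is polynomial in $m$, $d$ and $\log(1/\epsilon)$. For a POP with an optimal solution in a known box, bisection with this SOS test has error $\exp(-\Omega(\sqrt N))$ at degree $N$. No constraint qualification or archimedean condition is needed. In the worst case this rate is optimal among univariate rational multipliers, and univariate polynomial multipliers have error $\Omega(N^{-4})$. For positive definite forms in a fixed number of variables, we also obtain explicit denominators in Hilbert's 17th problem whose degree is polylogarithmic in the reciprocal of the minimum.
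\end{minipage}
\end{center}

\section{Introduction}
\subsection{Perturbed sums of squares for POP}
Let $f,f_1,\ldots,f_m\in\R[x]=\R[x_1,\ldots,x_n]$ have degree at most $d$, and let $f^\ast$ be the optimal value of
\begin{equation}\label{pop}
\mbox{minimize } f(x)\ \mbox{ subject to }\ f_j(x)\ge0\quad(j=1,\ldots,m).
\end{equation}
We write $\Sigma$ for the cone of sums of squares of real polynomials. Membership in $\Sigma$ can be tested by SemiDefinite Programming (SDP). Lasserre's relaxation \cite{Las} proves $f^\ast\ge\rho$ by finding $\sigma_j\in\Sigma$ with $f-\rho-\sum_j\sigma_jf_j\in\Sigma$.

Muramatsu, Waki and Tun\c{c}el \cite{MWT} showed that the multipliers $\sigma_j$ can be prescribed if a small perturbation is allowed. Put
\[
\Theta_\ell(x)=1+\sum_{i=1}^nx_i^{2\ell},
\]
suppose that (\ref{pop}) has an optimal solution in $[-1,1]^n$, and let $R_j$ be the maximum of $|f_j|$ on this box. For $\rho<f^\ast$ and $\eta>0$, they prove that
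\begin{equation}\label{mwt}
f-\rho-\sum_{j=1}^mf_j\Bigl(1-\frac{f_j}{R_j}\Bigr)^{2r}+\eta\,\Theta_\ell\ \in\ \Sigma
\end{equation}
for suitable $r$ and $\ell$. This combines a penalty of the kind used by Schweighofer \cite{Sch} with the perturbation of Lasserre and Netzer \cite{LN}, and it is the basis of their Adaptive SOS relaxation. For later work on univariate multipliers, see \cite{RVZ}.

No bound on $r$ or $\ell$ is given in \cite{MWT}. Its Section 4.1 observes that replacing the constant $R_j$ by a function dominating $|f_j|$ may reduce the degree, and gives an example in which the degree is halved. Whether the resulting rational multipliers can be used in an SDP relaxation is left unresolved there.

\subsection{The problem of the degree}
For a fixed number of variables, the size of the SDP is polynomial in the degree of the certificate. The known general degree bounds are of two kinds.

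Bounds of the first kind concern certificates with no denominator, or with a prescribed one, and they grow like a power of $1/\epsilon$ at accuracy $\epsilon$. Examples are Reznick's theorem on uniform denominators \cite{Rez}, the effective perturbation theorem of Klep, Magron and Sch\"otz \cite{KMS}, and effective forms of Putinar's theorem \cite{HVZ,ZG}. For Lasserre's relaxation such growth is unavoidable. According to the formally verified results announced in \cite{Opt}, its worst-case error at order $N$ is $\Theta(\log^4N/N^2)$ in the archimedean case, and $\Theta(N^{-4})$ if the linear independence constraint qualification also holds. The degree is therefore exponential in the number of correct digits.

Bounds of the second kind concern the Krivine--Stengle Positivstellensatz \cite{Ste}, in which every product of constraints has an unknown multiplier. Here the degree does not depend on $\epsilon$. However, the bound of Lombardi, Perrucci and Roy \cite{LPR} is a tower of five exponentials, and it is far from polynomial in $d$ even when $n$ is fixed.

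Better bounds are known in special settings, such as ternary forms \cite{Hil}, curves \cite{BSV}, and sums of squares modulo a zero-dimensional radical gradient ideal \cite{MSV}. For a general fixed $n$, we know of no earlier Positivstellensatz whose degree is polynomial in both $d$ and $\log(1/\epsilon)$. This is in contrast with the algorithms of real algebraic geometry, which run in polynomial time in fixed dimension \cite{Ren}.

\subsection{Contribution of this paper}
We show that the suggestion in \cite{MWT} leads to such a Positivstellensatz. We replace $R_j$ by a rational approximation of $|f_j|$ of the type introduced by Newman \cite{New}, and we treat $\rho-f\ge0$ as one more constraint. All multipliers and the common denominator are then explicit, and only one Gram matrix is unknown.

Theorem \ref{main} concerns normalized systems that are infeasible on a box with margin $\epsilon$. It shows that the certificate exists at degree $(md\log(1/\epsilon))^{O(1)}$ when $n$ is fixed, and at degree $O(\log^2(1/\epsilon))$ when $n,m,d$ are all fixed. To our knowledge, the first bound is new even if arbitrary multipliers are allowed. The second is deduced from the Krivine--Stengle theorem, and its content is that the multipliers can be prescribed.

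For a POP with an optimal solution in a known box, this gives a relaxation whose error at degree $N$ is $\exp(-\Omega(\sqrt N))$. For fixed $n$ and rational data, one SOS test of polynomial size decides whether $\rho<f^\ast$ (Theorem \ref{conv}). The test is not linear in $\rho$, so it must be combined with bisection, and there is no conflict with the lower bounds of \cite{Opt}.

We state the results in Section \ref{sec:main}. Section \ref{sec:lower} shows that, among certificates with univariate multipliers, denominators are necessary and the rate is optimal. Theorem \ref{main} is proved in Section \ref{sec:proof}, apart from a lemma on roots of polynomials, which is proved in Appendix \ref{app}.

\section{Rational Adaptive SOS relaxation}\label{sec:main}
\subsection{Main results}
For $p=\sum_\alpha p_\alpha x^\alpha$, put
\[
\|p\|=\sum_\alpha|p_\alpha|,\qquad\|p\|_\ast=\sum_\alpha2^{|\alpha|}|p_\alpha|.
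\]
Both norms are submultiplicative, and $|p|\le\|p\|_\ast$ on the box $B=[-2,2]^n$. For a positive integer $r$, define
\[
p_r(t)=\prod_{k=0}^r(t+2^{-k})^2,\qquad q_r(t)=p_r(t)+p_r(-t),\qquad\chi_r(t)=\frac{2p_r(-t)}{q_r(t)}.
\]
We have $\chi_r(t)=1-t/R(t)$, where $R(t)=t\,q_r(t)/(p_r(t)-p_r(-t))\ge|t|$. Thus $\chi_r(f_j)$ is a rational counterpart of the factor $1-f_j/R_j$ in (\ref{mwt}).

\begin{lemma}\label{chi}
On $\R$ we have $q_r\ge2^{-r(r+1)}$ and $0\le\chi_r\le2$. Moreover,
\begin{enumerate}
\item $\chi_r\le1$ on $[0,\infty)$ and $\chi_r\ge1$ on $(-\infty,0]$;
\item $\chi_r\ge9/5$ on $[-2,-2^{-r}]$;
\item $\chi_r\le3/2$ on $[-2^{-r}/16,\infty)$.
\end{enumerate}
\end{lemma}
\begin{pf}
The polynomial $q_r$ is even and has nonnegative coefficients, so $q_r\ge q_r(0)=2^{1-r(r+1)}$. For $u\ge0$, let
\[
\pi(u)=\prod_{k=0}^r\Bigl(\frac{1-2^ku}{1+2^ku}\Bigr)^2\in[0,1].
\]
Then $\chi_r(u)=2\pi(u)/(1+\pi(u))$ and $\chi_r(-u)=2/(1+\pi(u))$. This gives the range of $\chi_r$ and part i. If $2^{-r}\le u\le2$, then $1\le2^ku\le2$ for some $k\in\{0,\ldots,r\}$, so $\pi(u)\le1/9$. If $u\le2^{-r}/16$, then $\pi(u)\ge1-4\sum_k2^ku\ge1/2$. These give ii and iii.
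\end{pf}

Given polynomials $f_1,\ldots,f_m$ and a bound $d\ge1$ on their degrees, let
\begin{align*}
\psi_r&=-\sum_{j=1}^mf_j\,\chi_r(f_j)^{2r},\qquad W_r=\prod_{j=1}^mq_r(f_j)^{2r},\\
P_r[f_1,\ldots,f_m]&=W_r\,\bigl(\psi_r-1+2^{-r}\Theta_{(m+n+1)dr}\bigr).
\end{align*}
This is a polynomial, and
\begin{equation}\label{degree}
\deg P_r[f_1,\ldots,f_m]\le4mdr(r+1)+2(m+n+1)dr .
\end{equation}
For $r\ge n+1$ it is negative at every point of $[-1,1]^n$ where all the $f_j$ are nonnegative. Its membership in $\Sigma$ therefore proves that there is no such point. Our main theorem is a quantitative converse.

\begin{theorem}\label{main}
Let $f_1,\ldots,f_m\in\R[x]$ satisfy $\deg f_j\le d$ and $\|f_j\|_\ast\le1$. Let $s\ge2$ be an integer, and suppose that
\[
\min_jf_j(x)\le-2^{-s}\quad\mbox{for every }x\in B.
\]
Then $P_r[f_1,\ldots,f_m]\in\Sigma$ in each of the following cases:
\begin{enumerate}
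\item $r\ge(mds)^{c}$, where $c$ depends only on $n$;
\item $r\ge Cs$, where $C$ depends only on $n$, $m$ and $d$.
\end{enumerate}
\end{theorem}

The proof is postponed to Section \ref{sec:proof}. We first give an application to Hilbert's 17th problem. Let $|x|$ denote the Euclidean norm. For a positive definite form $F$, Reznick \cite{Rez} shows that $|x|^{2N}F\in\Sigma$, with a bound on $N$ that is inversely proportional to the minimum of $F$ on the unit sphere. By letting $F$ enter the denominator, we can replace the reciprocal of the minimum by a power of its logarithm.

\begin{corollary}\label{forms}
Let $F$ be a form of even degree $d\ge2$ in $n$ variables. Suppose that $\|F\|_\ast\le1$ and $F\ge2^{-s}$ on the unit sphere, where $s\ge2$ is an integer. There are constants $c=c(n)$ and $C=C(n,d)$ such that, for every $r\ge\min\{(ds)^c,Cs\}$,
\[
|x|^{10dr^2}\,\prod_{k=0}^r\bigl(F+2^{-k}|x|^d\bigr)^{4r}\cdot F\ \in\ \Sigma .
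\]
\end{corollary}
\begin{pf}
Take $f_1=-F$ and $f_2=(|x|^2-1)/(4n+1)$. Considering $|x|\ge1/2$ and $|x|<1/2$ separately, we see that $\min(f_1,f_2)\le-2^{-(s+d+n)}$. With suitable constants, Theorem \ref{main} applies and $r\ge n+7$. On the sphere $f_2=0$, so $P_r[f_1,f_2]$ agrees there with a positive constant multiple of
\[
4^rF\,p_r(F)^{2r}-q_r(F)^{2r}\bigl(1-2^{-r}\Theta_\ell\bigr),\qquad\ell=(n+3)dr.
\]
On the sphere we also have $1-x_i^{2\ell}=(\sum_{j\ne i}x_j^2)(\sum_{k<\ell}x_i^{2k})$, so $1-2^{-r}\Theta_\ell$ agrees there with an SOS of degree at most $2\ell$. Let $H=F\prod_k(F+2^{-k}|x|^d)^{4r}$. By (\ref{degree}), the form $H$ agrees on the sphere with $\sum_ih_i^2$, where $\deg h_i\le E:=5dr^2$.

Averaging over $x\mapsto-x$, we may assume that each $h_i$ is even or odd. It then agrees on the sphere with a form of degree $E$ or $E-1$. Hence $|x|^{2E-\deg H}H\in\Sigma$, and the claim follows.
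\end{pf}

\subsection{Proposed approach: bisection with one SOS test}
Assume that (\ref{pop}) has an optimal solution $x^\ast$ in a known box. The feasible region may be unbounded. After scaling the variables and the polynomials, we have
\begin{equation}\label{scale}
x^\ast\in[-1,1]^n,\qquad\|f\|_\ast\le1/4,\qquad\|f_j\|_\ast\le1\quad(j=1,\ldots,m).
\end{equation}
In particular $|f^\ast|\le1/4$. We say that $\rho\in[-1/2,1/2]$ is \emph{accepted at order $r$} if
\begin{equation}\label{test}
P_r[\rho-f,f_1,\ldots,f_m]\in\Sigma .
\end{equation}
This is an SDP feasibility problem with a single matrix variable.

\begin{theorem}\label{conv}
Assume (\ref{scale}), and let $r\ge n+1$ and $\rho\in[-1/2,1/2]$.
\begin{enumerate}
\item If $\rho\ge f^\ast$, then $\rho$ is not accepted. In fact, the distance in $\|\cdot\|$ from the polynomial in (\ref{test}) to $\Sigma$ is at least $2^{-2(m+1)r^2(r+1)-1}$.
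\item There is $\kappa>0$, depending on the POP, such that for all sufficiently large $r$, every $\rho\le f^\ast-e^{-\kappa r}$ is accepted.
\item Suppose that $\rho$ and all coefficients are rational with a common denominator at most $2^\tau$, where $\tau\ge2$. If $\rho<f^\ast$, then $\rho$ is accepted at every order $r\ge((m+1)d\tau)^c$, where $c$ depends only on $n$.
\end{enumerate}
\end{theorem}
\begin{pf}
Put $f_0=\rho-f$. If $\rho\ge f^\ast$, then $f_j(x^\ast)\ge0$ for $j=0,\ldots,m$, so the polynomial in (\ref{test}) is at most $-W_r(x^\ast)/2$ at $x^\ast$. Part i follows from the lower bound on $q_r$ in Lemma \ref{chi}, because $|p(x^\ast)|\le\|p\|$ for every $p$.

For $\rho<f^\ast$, the number
\[
\mu(\rho)=\min_{x\in B}\ \max_{0\le j\le m}\bigl(-f_j(x)\bigr)
\]
is positive. It is a nonincreasing semialgebraic function of $\rho$. Semialgebraic functions have at most polynomial growth \cite[Proposition 2.6.1]{BCR}, so there is $L>0$ with $\mu(f^\ast-\delta)\ge\delta^L$ for all small $\delta>0$. Take $\delta=e^{-\kappa r}$ with $\kappa$ small, and apply ii of Theorem \ref{main} with $s=\lceil L\log_2(1/\delta)\rceil$. This proves ii.

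For iii, note that $\mu(\rho)$ is the minimum of $t$ over the compact set
\[
\{(x,t):4-x_i^2\ge0\ (1\le i\le n),\ 1-t^2\ge0,\ t+f_j(x)\ge0\ (0\le j\le m)\}.
\]
We use the following consequence of the main theorem of \cite{JPT}. Consider integer polynomials in a fixed number $\nu\ge2$ of variables, with degrees at most $D$ and coefficients at most $H\ge2$ in absolute value. If the minimum of one of them over a compact set defined by $M$ non-strict inequalities is nonzero, then its absolute value is at least $(HMD)^{-O(D^\nu)}$. After clearing denominators, this bounds $\log(1/\mu(\rho))$ by a polynomial in $m$, $d$ and $\tau$. Now apply i of Theorem \ref{main}.
\end{pf}

We do not claim that acceptance is monotone in $\rho$, and bisection does not need it. For large $r$, start from $[-1/2,1/2]$ and keep an interval whose left end is accepted and whose right end is not. The left end always lies below $f^\ast$, and the right end always lies above $f^\ast-e^{-\kappa r}$. For a fixed POP the degree in (\ref{test}) is $N=O(r^2)$, so the limiting error is $\exp(-\Omega(\sqrt N))$. By part i, the decision in part iii is unaffected by residuals below a tolerance with polynomially many digits.

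\section{Two examples and lower bounds}\label{sec:lower}
We now compare our choice with all other univariate multipliers. Let $f_0=\rho-f$. An \emph{adaptive certificate of order $N$} for $\rho$ is a relation
\begin{equation}\label{adaptive}
\prod_{j=0}^mQ_j(f_j)\cdot\Bigl(-\sum_{j=0}^mf_j\frac{h_j(f_j)}{Q_j(f_j)}-1+\eta\,\Theta_\ell\Bigr)\in\Sigma .
\end{equation}
Here $Q_j$ and $h_j$ are univariate polynomials of degree at most $N$, with $Q_j>0$ and $h_j\ge0$ on $\R$, while $1\le\ell\le N$ and $0\le\eta\le1/(2n+2)$. All of these may depend on the POP and on $\rho$. The test (\ref{test}) has this form with $N=O(r^2)$. So does (\ref{mwt}), with constant $Q_j$, after we divide it by $(2n+2)\eta$ and lower $\rho$ by that amount. Multiplying the data by positive constants only rescales $\rho$, so we do not normalize the examples.

\subsection{Polynomial multipliers need a power of $1/\epsilon$}
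\begin{proposition}\label{polylower}
Consider minimizing $xy$ subject to $x\ge0$ and $y\ge0$, with optimal value $0$. Every adaptive certificate for $\rho=-\epsilon<0$ in which all $Q_j$ are constant has order $N>(64\epsilon)^{-1/4}$.
\end{proposition}
\begin{pf}
We may take $Q_j=1$. Suppose that $64N^4\epsilon\le1$. Let $M_j$ be the maximum of $h_j$ on $[0,1]$, and assume by symmetry that $M_1\ge M_2$. Markov's inequality gives $|h_1'|\le2N^2M_1$ on $[0,1]$, so $h_1(x)\ge M_1/2$ for some $x\in[1/(4N^2),1]$.

Put $y=-\epsilon/x$. Then $|y|\le x/4$ and $|y|\le1/(16N^2)$. Markov's inequality on $[y,1]$ gives $h_2(y)\le2M_2$. Hence $xh_1(x)+yh_2(y)\ge0$. Since also $f_0(x,y)=0$, the polynomial in (\ref{adaptive}) is at most $-1/2$ at $(x,y)$, a contradiction.
\end{pf}

\subsection{Rational multipliers need order $\log^2(1/\epsilon)$}
The next example is similar in spirit to the degenerate constraint in \cite[Example 2.7]{Opt}. The last step of the proof is Newman's integral argument \cite{New}.

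\begin{theorem}\label{lower}
Let $g=tw^2-t^2-v^2$, and consider minimizing $t$ over $(t,v,w)\in\R^3$ subject to $g\ge0$ and $-g\ge0$. The optimal value is $0$. There is $c>0$ such that, for all small $\epsilon>0$, every adaptive certificate for $\rho=-\epsilon$ has order $N\ge c\log^2(1/\epsilon)$.
\end{theorem}
\begin{pf}
The origin is feasible, and $g<0$ whenever $t<0$, so the optimal value is $0$. Put $a(t)=(t+\epsilon)h_0(-\epsilon-t)$ and $q(t)=Q_0(-\epsilon-t)$. The ring $\R[t,v,w]/(g)$ is free over $\R[t,w]$ with basis $1,v$. Reduce (\ref{adaptive}) modulo $g$, take the component along $1$, and divide by $Q_1(0)Q_2(0)$. We obtain
\begin{equation}\label{reduced}
a(t)-q(t)\bigl(1-\eta\,\vartheta(t,w)\bigr)=\sigma_0(t,w)+(tw^2-t^2)\,\sigma_1(t,w),
\end{equation}
where $\sigma_0,\sigma_1$ are SOS and $\vartheta=1+t^{2\ell}+w^{2\ell}+(tw^2-t^2)^\ell$. There is $D=O(N)$ that bounds the degrees of $a$, $q$ and $w^2\sigma_1$. We may assume that $256D^8\le\epsilon^{-1/2}$, since otherwise the claim holds. At every point used below we have $\vartheta\le4$, so $1-\eta\vartheta\ge1/2$. Define
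\[
A(t)=\sqrt{a(t)^2+q(t)^2},\qquad Z(t)=\frac{t^2\sigma_1(t,0)^2}{a(t)^2+q(t)^2}.
\]

Let $-\sqrt\epsilon\le t\le-\epsilon$. Then $a(t)\le0$, and (\ref{reduced}) at $w=0$ gives $t^2\sigma_1(t,0)\ge|a(t)|+q(t)/2\ge A(t)/2$. Thus $Z(t)\ge1/(4t^2)\ge1/(4\epsilon)$.

Next let $\epsilon\le t\le\sqrt\epsilon$, and put $U(w)=tw^2\sigma_1(t,w)$. For $\sqrt{2t}\le w\le1$ we have $tw^2-t^2\ge tw^2/2$, so (\ref{reduced}) gives $0\le U(w)\le2A(t)$. Since $\sqrt{2t}\le1/(4D^2)$, Markov's inequality shows that $U\le4A(t)$ on $[0,1]$. Two more applications give $t\sigma_1(t,0)=U''(0)/2\le8D^4A(t)$. Thus $Z(t)\le64D^8$.

It follows that $Z(-t)\ge\epsilon^{-1/2}Z(t)$ on $[\epsilon,\sqrt\epsilon]$. For every nonzero $z\in\C$,
\[
\int_0^\infty\Bigl|\log\Bigl|\frac{t+z}{t-z}\Bigr|\Bigr|\frac{dt}t\le\int_0^\infty\log\Bigl|\frac{t+|z|}{t-|z|}\Bigr|\frac{dt}t=\frac{\pi^2}2 .
\]
The nonzero rational function $Z$ has at most $4D$ zeros and poles in total. Therefore
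\[
\frac14\log^2\frac1\epsilon\le\int_\epsilon^{\sqrt\epsilon}\log\frac{Z(-t)}{Z(t)}\,\frac{dt}t\le2\pi^2D .
\]
\end{pf}

In particular, the rate in ii of Theorem \ref{conv} is optimal in the worst case, up to the value of $\kappa$.

\section{Proof of the main theorem}\label{sec:proof}
We say that a polynomial $p$ has \emph{size at most $k$} if $\deg p\le k$ and $\|p\|\le2^k$. Given $g_1,\ldots,g_m\in\R[x]$, put $g_{m+i}=4-x_i^2$ for $i=1,\ldots,n$. A \emph{refutation of size at most $k$} is an identity
\begin{equation}\label{refut}
-1=\sum_{I\subseteq\{1,\ldots,m+n\}}\sigma_I\prod_{j\in I}g_j,
\end{equation}
in which every $\sigma_I$ lies in $\Sigma$ and has size at most $k$. Theorem \ref{main} follows from two results. The first says that small refutations exist, and is of independent interest.

\begin{theorem}\label{small}
Suppose that $\deg g_j\le d$ and $\|g_j\|_\ast\le2$ for $j\le m$, and that $\min_{j\le m}g_j\le-2^{-s}$ on $B$ for an integer $s\ge2$.
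\begin{enumerate}
\item There is a refutation of size at most $(mds)^c$, where $c$ depends only on $n$. It uses only sets $I$ that contain at most one index $j\le m$.
\item There is a refutation of size at most $Cs$, where $C$ depends only on $n$, $m$ and $d$.
\end{enumerate}
\end{theorem}

The second says that our explicit multipliers simulate every refutation.

\begin{proposition}\label{transfer}
Suppose that $\deg f_j\le d$ and $\|f_j\|_\ast\le1$, and that the polynomials $g_j=f_j+2^{-s-1}$ $(j=1,\ldots,m)$ have a refutation of size at most $k$, where $s\ge2$. Then $P_r[f_1,\ldots,f_m]\in\Sigma$ for every $r\ge C_0(k+m+n+s)$, where $C_0$ is an absolute constant.
\end{proposition}

\begin{pf*}{Theorem \ref{main}}
The polynomials $f_j+2^{-s-1}$ satisfy the hypotheses of Theorem \ref{small} with $s+1$ in place of $s$. Apply Proposition \ref{transfer} to the two resulting refutations, and enlarge the constants.
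\end{pf*}

\subsection{From a refutation to prescribed multipliers}
\begin{pf*}{Proposition \ref{transfer}}
Put $\ell=(m+n+1)dr$ and $\Theta=\Theta_\ell$. For rational functions $A$ and $A'$, write $A\preceq A'$ if $W_r(A'-A)\in\Sigma$. We use two facts.

First, let $\alpha_1,\ldots,\alpha_m$ be univariate rational functions that are nonnegative on $\R$ and such that each $q_r^{2r}\alpha_j$ is a polynomial. Nonnegative univariate polynomials are SOS, so
\begin{equation}\label{fact1}
0\preceq\sigma\prod_{j=1}^m\alpha_j(f_j)\quad\mbox{for all }\sigma\in\Sigma .
\end{equation}
Second, Hurwitz's SOS form of the arithmetic-geometric mean inequality \cite{Hur} gives $\Theta\pm x^\alpha\in\Sigma$ for $|\alpha|\le2\ell$. Let $\tau$ be a polynomial of degree at most $2\ell$. Applying this to the monomials of $\tau(x)$ and of $\tau(2x)$, and using $\ell\ge r$, we get
\begin{equation}\label{fact2}
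\|\tau\|\,\Theta-\tau\in\Sigma,\qquad\|\tau\|_\ast\,(1+4^{-r}\Theta)-\tau\in\Sigma .
\end{equation}

\emph{Step 1: a bounded indicator of violation.} Let $b(t)$ be the probability that a binomial variable with $2r$ trials and success probability $\chi_r(t)/2$ is at least $1.7r$. Then $q_r^{2r}b$ is a polynomial and $0\le b\le1$. For $r\ge70$, Hoeffding's inequality gives
\begin{equation}\label{hoeff}
b(t)\ge1/2\ \mbox{ if }\chi_r(t)\ge9/5,\qquad b(t)\le e^{-r/25}\ \mbox{ if }\chi_r(t)\le3/2 .
\end{equation}
Write $b_j=b(f_j)$, and $b_J=\prod_{j\in J}b_j$ for $J\subseteq\{1,\ldots,m\}$. Telescoping and (\ref{fact1}) give $\Theta b_J\preceq\Theta$ for all $J$, and $b_J\preceq\sum_{j=1}^mb_j$ for $J\ne\emptyset$.

\emph{Step 2: using the refutation.} The function $t+2^{-s-1}+4b(t)+2(t/2)^{2r}$ is nonnegative on $\R$. This is clear for $t\ge-2^{-s-1}$ and for $t\le-2$. In between, it follows from ii of Lemma \ref{chi} and (\ref{hoeff}), since $r\ge s+1$. The polynomial $4-t^2+4(t/2)^{2r}$ is also nonnegative on $\R$. Define
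\begin{align*}
S_j&=g_j+4b_j+\nu_j,&\nu_j&=2(f_j/2)^{2r}&&(1\le j\le m),\\
S_{m+i}&=g_{m+i}+\nu_{m+i},&\nu_{m+i}&=4(x_i/2)^{2r}&&(1\le i\le n).
\end{align*}
By (\ref{fact1}), $0\preceq\sum_I\sigma_I\prod_{j\in I}S_j$. Expand the products. By (\ref{refut}), the terms that contain no $b_j$ and no $\nu_j$ add up to $-1$. Hence
\[
1\preceq\sum_{J\ne\emptyset}\tau_Jb_J+\sum_J\mu_Jb_J,
\]
where the polynomial $\tau_J$ collects the terms with no factor $\nu_j$, and $\mu_J$ collects those with at least one. All these polynomials have degree at most $k+2rdm+2rn\le2\ell$. With $\Lambda=10^{k+m+n}$, submultiplicativity gives
\[
\sum_J\|\tau_J\|_\ast\le4^k7^m9^n\le\Lambda,\qquad\sum_J\|\mu_J\|\le4^{-r}2^k9^m10^n\le4^{-r}\Lambda .
\]
Multiply the relations (\ref{fact2}) for $\tau_J$ and $\mu_J$ by $b_J$, as (\ref{fact1}) allows, and use Step 1. The result is
\begin{equation}\label{key}
1\preceq\Lambda\sum_{j=1}^mb_j+2\Lambda\,4^{-r}\Theta .
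\end{equation}

\emph{Step 3: comparison with the penalty.} Let $\Lambda'=e^{r/25}/16$. We claim that
\[
-t\chi_r(t)^{2r}+2+t^2\ge\Lambda'b(t)\quad(t\in\R).
\]
If $\chi_r(t)\le3/2$, then the right side is at most $1$ by (\ref{hoeff}), and the left side is at least $1$ by i of Lemma \ref{chi}. Otherwise $t<-2^{-r}/16$ by iii of that lemma, so the left side is at least $(9/8)^r/16\ge\Lambda'$. This proves the claim.

Since $\|2+f_j^2\|_\ast\le3$, relations (\ref{fact1}) and (\ref{fact2}) now give
\[
\psi_r\succeq\Lambda'\sum_{j=1}^mb_j-3m(1+4^{-r}\Theta).
\]
If $C_0$ is large enough, then $\Lambda'\ge(3m+1)\Lambda$ and $(6m+2)\Lambda+3m\le2^r$. Using $3m+1$ times (\ref{key}), we conclude that $\psi_r\succeq1-2^{-r}\Theta$.
\end{pf*}

\subsection{Positive trigonometric polynomials}
The main step towards i of Theorem \ref{small} concerns a single polynomial on the torus $\T^n=\{z\in\C^n:|z_1|=\cdots=|z_n|=1\}$. Norm and size are defined for complex Laurent polynomials as before, with $\deg z^\alpha=\sum_i|\alpha_i|$. Let $\mathcal H_k$ be the cone of finite sums $\sum_i|h_i|^2$ on $\T^n$, where the $h_i$ are Laurent polynomials of degree at most $k$.

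From now on $k\ge2$ is an integer, and $\poly(k)$ denotes a quantity bounded by $k^c$. The exponent $c$ and all constants in $O(\cdot)$ depend only on $n$. Size $\poly(k)$ is preserved by sums and products of $\poly(k)$ terms, and by a bounded number of polynomial substitutions.

\begin{proposition}\label{torus}
Let $F$ be a Laurent polynomial of size at most $k$ that is real and at least $1$ on $\T^n$. Then there is $\sigma\in\mathcal H_{\poly(k)}$, of size $\poly(k)$, such that $\sigma F-1\in\mathcal H_{\poly(k)}$.
\end{proposition}

The idea is to factor $F$ in its last variable. The factor depends on the other variables in a nearly singular way, so we do not try to approximate it by one polynomial. Instead we find a short list of polynomials such that, at each point, one member of the list is accurate. We never need to describe the region where a given member is accurate. The list comes from the following lemma, which is proved in Appendix \ref{app}.

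\begin{lemma}\label{roots}
Let $P=w^D+\sum_{i=0}^{D-1}a_i(z)w^i$ have size at most $k$, where $D\ge1$ and the $a_i$ are Laurent polynomials in $z_1,\ldots,z_n$. There is a list of $\poly(k)$ tuples $(\zeta_1,\ldots,\zeta_D)$ of polynomials in $z$, each of size $\poly(k)$, with the following property. For every $z\in\T^n$, there are a tuple in the list and a numbering $\xi_1,\ldots,\xi_D$ of the roots of $P(z,\cdot)$, with multiplicity, such that $|\xi_l-\zeta_l(z)|\le2^{-k}$ for all $l$.
\end{lemma}

\begin{pf*}{Proposition \ref{torus}}
We use induction on $n$. For $n=0$, take $\sigma=1$. For $n\ge1$, write the variables as $(z,w)\in\T^{n-1}\times\T$. Put $D=k+1$ and
\[
\tilde F=F-\tfrac14-\tfrac18|1-w^D|^2 .
\]
Then $\tilde F\ge1/4$ on $\T^n$. The Laurent polynomial $P=8w^D\tilde F$ has size $O(k)$. As a polynomial in $w$, it is monic of degree $2D$ with constant term $1$.

\emph{Step 1: a list of approximate factors.} Fix $z\in\T^{n-1}$. The roots $\xi_1,\ldots,\xi_{2D}$ of $P(z,\cdot)$ have modulus at most $2^{O(k)}$. They lie at distance at least $2^{-O(k)}$ from the unit circle, because $|\partial_w\tilde F|\le2^{O(k)}$ for $1/2\le|w|\le2$. They come in pairs $\xi,1/\bar\xi$. Let $I$ be the set of the $D$ indices with $|\xi_l|<1$. The Fej\'er--Riesz factorization is
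\begin{equation}\label{fejer}
\tilde F(z,w)=\frac18\prod_{l\notin I}|\xi_l|\cdot\prod_{l\in I}|w-\xi_l|^2\qquad(w\in\T).
\end{equation}

Let $L=C_1k^2$, where the integer $C_1=C_1(n)$ is large. Apply Lemma \ref{roots} to $P$, with $L$ in place of $k$. For each tuple $(\zeta_l)$, consider the s$ $ets $I(z)=\{l:|\zeta_l(z)|<1\}$ of cardinality $D$ that occur at points $z$ where no $|\zeta_l(z)|$ equals $1$. By Warren's theorem \cite{War}, $M$ real polynomials of degree at most $\Delta$ in $\nu$ variables have $O(M\Delta)^\nu$ strict sign patterns. Applied to the polynomials $|\zeta_l|^2-1$, this shows that only $\poly(L)$ sets occur.

For each tuple and each such set $I$, apply Lemma \ref{roots} again, to the polynomial $y^2-\frac18\prod_{l\notin I}\zeta_l(z)$ in $y$. This gives $\poly(L)$ polynomials $\kappa(z)$ of size $\poly(L)$ such that, at each $z$, one of them is within $2^{-L}$ of a square root of $\frac18\prod_{l\notin I}\zeta_l(z)$. Let $h_1,\ldots,h_M$ be all the resulting polynomials
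\[
\kappa(z)\prod_{l\in I}\bigl(w-\zeta_l(z)\bigr).
\]
Their number $M$ and their sizes are $\poly(L)$, with an exponent independent of $C_1$. Write their residuals as
\[
E_\nu=\tilde F-|h_\nu|^2=\sum_{i=-D}^De_{\nu i}(z)w^i .
\]
If a tuple approximates the roots at $z$, then $I(z)$ is the set $I$ in (\ref{fejer}). Comparing the products in (\ref{fejer}) factor by factor, we find an index $\nu$ with $|e_{\nu i}(z)|\le2^{O(k^2)-L}$ for all $i$. Define
\[
R_\nu=1+2^L\sum_i|e_{\nu i}|^2,\qquad\delta=2(2D+1)2^{-L}.
\]
If $C_1$ is large enough, then
\begin{equation}\label{list}
\min_\nu R_\nu(z)\le2\ \mbox{ for all }z\in\T^{n-1},\qquad M\delta\le1/32 .
\end{equation}

\emph{Step 2: eliminating $w$.} Let $\lambda=1/(4(2D+1))$. Since $E_\nu$ is real on $\T^n$,
\[
\frac1{2\lambda}\sum_i|\lambda+e_{\nu i}w^i|^2=\frac18+E_\nu+\delta(R_\nu-1).
\]
For every $\nu$ we therefore have the identity
\begin{equation}\label{each}
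F-\frac18+\delta R_\nu=|h_\nu|^2+\frac18|1-w^D|^2+\frac1{2\lambda}\sum_i|\lambda+e_{\nu i}w^i|^2+\delta .
\end{equation}
We combine these identities with weights proportional to $1/R_\nu$, as in Shepard interpolation \cite{She}. Put
\[
\Pi=\prod_\nu R_\nu,\qquad\omega_\nu=\prod_{\mu\ne\nu}R_\mu,\qquad\omega=\sum_\nu\omega_\nu,\qquad F'=4\omega-32M\delta\,\Pi .
\]
These are Laurent polynomials in $z$ of size $\poly(k)$, and $\omega_\nu\in\mathcal H_{\poly(k)}$. Multiplying (\ref{each}) by $32\omega_\nu$ and summing over $\nu$ gives
\[
32\,\omega F-F'\in\mathcal H_{\poly(k)} .
\]
By (\ref{list}), we have $\omega\ge\Pi/2$, and hence $F'\ge\Pi\ge1$ on $\T^{n-1}$. The induction hypothesis gives $\sigma'\in\mathcal H_{\poly(k)}$, of size $\poly(k)$, with $\sigma'F'-1\in\mathcal H_{\poly(k)}$. Then $\sigma=32\sigma'\omega$ has the required properties.
\end{pf*}

\subsection{Small refutations}
\begin{pf*}{i of Theorem \ref{small}}
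Put $k=mds$. By i of Lemma \ref{chi},
\[
h(t)=\frac{q_s(t)^{2m}\bigl(1-\chi_s(t)^{2m}\bigr)}{t}
\]
is a nonnegative polynomial, so it is SOS. Define
\[
\lambda_j=2^{2m^2s(s+1)}\,h(g_j)\prod_{l\le m,\ l\ne j}q_s(g_l)^{2m}\in\Sigma,\qquad F=-\sum_{j=1}^m\lambda_jg_j .
\]
These polynomials have size $\poly(k)$. At each point of $B$, some $g_j$ with $j\le m$ takes a value in $[-2,-2^{-s}]$. Lemma \ref{chi} then gives
\[
F=2^{2m^2s(s+1)}\prod_{l=1}^mq_s(g_l)^{2m}\cdot\sum_{j=1}^m\bigl(\chi_s(g_j)^{2m}-1\bigr)\ge(9/5)^{2m}-m\ge1\quad\mbox{on }B.
\]
Substitute $x_i=z_i+z_i^{-1}$. Proposition \ref{torus} yields $\sigma F=1+\sigma'$, where $\sigma$ and $\sigma'$ lie in $\mathcal H_{\poly(k)}$ and have size $\poly(k)$.

Let $y_i=2\,\mathrm{Im}\,z_i$, so that $y_i^2=4-x_i^2$ on $\T^n$. Every Laurent polynomial $p$ can be written there as $\sum_{J\subseteq\{1,\ldots,n\}}p_J(x)\prod_{i\in J}y_i$, with $p_J\in\C[x]$ and $\deg p_J\le\deg p$. The average of $|p|^2$ over the $2^n$ substitutions $z_i\mapsto z_i^{\pm1}$ is $\sum_J|p_J(x)|^2\prod_{i\in J}(4-x_i^2)$. Since $F$ is invariant, averaging $\sigma F=1+\sigma'$ gives
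\[
-1=\sum_J\Bigl(\sigma'_J+\sum_{j=1}^m\sigma_J\lambda_jg_j\Bigr)\prod_{i\in J}(4-x_i^2),
\]
with $\sigma_J,\sigma_J'\in\Sigma$ of degree $\poly(k)$. This holds on $B$, so it is a polynomial identity.

On $[-1,1]^n$ we have $4-x_i^2\ge1$, and hence $0\le\sigma_J\le\|\sigma\|$ and $0\le\sigma_J'\le\|\sigma'\|$. A polynomial of degree $\Delta\ge1$ that is bounded by $A$ on $[-1,1]^n$ has norm at most $2^{O(\Delta)}A$, as its Chebyshev expansion shows. Thus $\sigma_J$ and $\sigma_J'$ have size $\poly(k)$.
\end{pf*}

\begin{pf*}{ii of Theorem \ref{small}}
Fix $n$, $m$ and $d$. By the Positivstellensatz with degree bounds \cite{Ste,LPR}, there is $D_0$ such that every system $g=(g_1,\ldots,g_m)$ of degree at most $d$ with no feasible point in $B$ has a refutation with $\deg\sigma_I\le D_0$.

Each polynomial $2^{|\alpha|}\pm x^\alpha$ is a nonnegative combination of products of the factors $2\pm x_i=\frac14((2\pm x_i)^2+4-x_i^2)$. It is therefore an SOS combination of products of the $4-x_i^2$. Fix one such representation for each sign and each $|\alpha|\le D_0+md+2n$, and let $D_1\ge D_0$ bound the degrees that occur in them. Let $\gamma(g)$ be the infimum of $\max_I\|\sigma_I\|$ over the refutations of $g$ with $\deg\sigma_I\le D_1$.

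We claim that $\gamma$ is bounded near every infeasible system $g$. Take a refutation of $g$ with $\deg\sigma_I\le D_0$. If $g'$ is close to $g$, then $\sum_I\sigma_I\prod_{j\in I}g_j'=-1+e$ with $\|e\|_\ast\le1/2$. The fixed representations express
\[
\tfrac12-e=\bigl(\tfrac12-\|e\|_\ast\bigr)+\sum_\alpha|e_\alpha|\bigl(2^{|\alpha|}-\mathrm{sign}(e_\alpha)x^\alpha\bigr)
\]
with bounded coefficients. Adding the two identities and doubling gives a refutation of $g'$ with bounded coefficients. This proves the claim.

For $0<\epsilon\le1/4$, let $\mathcal G_\epsilon$ be the compact set of systems with $\|g_j\|_\ast\le2$ and $\min_{j\le m}g_j\le-\epsilon$ on $B$. By the claim, $\sup_{\mathcal G_\epsilon}\gamma$ is finite. It is nonincreasing in $\epsilon$, and it is semialgebraic by the Tarski--Seidenberg theorem. By \cite[Proposition 2.6.1]{BCR}, it is less than $\epsilon^{-C}$ for some $C\ge D_1$. Now take $\epsilon=2^{-s}$.
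\end{pf*}

\section{Concluding Remarks}
Rational multipliers turn the perturbed SOS theorem of \cite{MWT} into a certificate of polynomial size in fixed dimension, for systems that are infeasible on a box with a margin given in binary. The argument has two independent parts. Theorem \ref{small} constructs a small refutation whose multipliers depend on the instance in a complicated way. Proposition \ref{transfer} then shows that these multipliers never have to be found, because one explicit sequence simulates every refutation. Any improvement of Theorem \ref{small} would thus apply at once to the same test (\ref{test}).

The results have clear limits. The exponent $c(n)$ comes from nested inductions and grows rapidly with $n$. We do not know whether it can be taken linear in $n$. A positive margin is essential to our proofs, so Corollary \ref{forms} says nothing about forms with nontrivial real zeros. We report no numerical experiments, and we do not claim that (\ref{test}) is efficient in double precision.

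\appendix
\section{A proof of Lemma \ref{roots}}\label{app}
We cover the parameter space, up to a small error, by holomorphic charts on which the roots are holomorphic. The construction follows the analytic reparametrizations of Yomdin \cite{Yom} and the complex cells of Binyamini and Novikov \cite{BN}. The use of omitted values to control the motion of the roots comes from the latter. In addition, we need each chart to have an approximate inverse that is a polynomial map of small size, so we give a complete proof.

Let $\D$ be the open unit disc. In this appendix, $|\cdot|$ denotes the maximum norm on $\C^n$. We use two standard facts.

\medskip\noindent
(A) Let $Q\in\C[z,w]$ have positive degree in $w$, and let $Q_1$ be its squarefree part. The resultant $\Delta_Q(z)=\mathrm{Res}_w(Q_1,\partial_wQ_1)$ is a nonzero polynomial of degree at most $2(\deg Q)^2$. Where it does not vanish, $Q_1(z,\cdot)$ has full degree and simple roots. Suppose that $\phi$ is a holomorphic map on a polydisc and that $\Delta_Q\circ\phi$ has no zero. Since the polydisc is simply connected, the distinct roots of $Q(\phi(v),\cdot)$ are holomorphic functions of $v$, and no two of them agree at any point.

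\medskip\noindent
(B) Let $\xi$ be holomorphic on $\D^n$ and bounded by $2^{O(k)}$. By Cauchy's estimates, any prescribed accuracy $2^{-O(k)}$ on $\{|v|\le1/2\}$ is attained by a Taylor polynomial of $\xi$ of size $O(k)$.

\begin{lemma}\label{charts}
Let $Q\in\C[z_1,\ldots,z_n]$ be nonzero of degree at most $k$. There is a list of $\poly(k)$ pairs $(\phi,u)$ with the following properties. Each $\phi:\D^n\to\C^n$ is holomorphic, and $Q\circ\phi$ has no zero. Each $u:\C^n\to\C^n$ is a polynomial map whose components have size $\poly(k)$. Every $z$ with $|z|\le1$ is \emph{served} by some pair, in the sense that
\begin{equation}\label{serve}
|u(z)|\le\tfrac12,\qquad|\phi(u(z))-z|\le2^{-k},\qquad|\phi(v)-z|\le\tfrac12\ \mbox{ for all }v\in\D^n .
\end{equation}
\end{lemma}
\begin{pf}
We use induction on $n$, the case $n=0$ being trivial. Write $z=(z',w)$. Apply the induction hypothesis to $\Delta_{w(w-1)Q}$, with parameter $2(k+2)^2$, and let $(\phi',u')$ be one of the resulting pairs. By (A), the distinct roots in $w$ of $w(w-1)Q(\phi'(v),w)$ are $D\le k+2$ holomorphic functions on $\D^{n-1}$. Two of them are the constants $0$ and $1$, and the others omit these two values. Put $\eta=2^{-k}/(4D)$.

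\emph{Step 1: shrinking the chart.} Call a root \emph{near} if its modulus is at most $4$ at some point with $|v|\le3/4$. By Schottky's theorem, applied on discs through the origin, all near roots are bounded on $\{|v|\le3/4\}$ by an absolute constant $S\ge4$. Put
\[
A_0=2\log(200S/\eta),\qquad\theta=\frac1{2000A_0},
\]
so that $1/\theta=O(k)$. Let $g$ be the difference of two distinct near roots. We claim that
\begin{equation}\label{harnack}
|g(v)-g(a)|\le\tfrac1{100}\max\{|g(a)|,\eta\}\quad\mbox{if }|a|\le\tfrac12\mbox{ and }|v-a|\le\theta .
\end{equation}
The disc $\lambda\mapsto a+\lambda(v-a)/(4\theta)$, $\lambda\in\D$, lies in the region where $0<|g|\le2S$. On it we can write $g=2Se^{-H(\lambda)}$, with $H$ holomorphic and $\mathrm{Re}\,H\ge0$. Put $A=\mathrm{Re}\,H(0)$. Carath\'eodory's inequality gives $|H(4\theta)-H(0)|\le16\theta A$, so
\[
|g(v)-g(a)|\le2Se^{-A}\bigl(e^{16\theta A}-1\bigr).
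\]
If $A\le A_0$, this is at most $|g(a)|/100$. If $A>A_0$, it is at most $2Se^{-A/2}\le\eta/100$. This proves (\ref{harnack}).

Replace $(\phi',u')$ by the pairs $\bigl(\phi'(a+\theta\,\cdot\,),\,(u'-a)/\theta\bigr)$, where $a$ runs over a $\theta/2$-net of $\{|a|\le1/2\}$ with $\poly(k)$ points. Every point that was served before is still served. We keep the old notation for the new pairs and for the restricted roots, and we keep the same roots as near. On all of $\D^{n-1}$, near roots are now bounded by $S$, and the other roots have modulus greater than $4$. By (\ref{harnack}), every difference $g$ of near roots satisfies
\begin{equation}\label{slow}
|g(v)-g(v^0)|\le\tfrac1{40}\max\{|g(v^0)|,\eta\}\qquad(v,v^0\in\D^{n-1}).
\end{equation}

\emph{Step 2: the new pairs.} Choose a set $\mathcal N$ of $O(k)$ points in the annulus $\{\eta\le|y|\le2\}$ such that every $y'$ in the annulus is within $|y'|/50$ of a point of $\mathcal N$. For each near root $\xi$, use (B) to choose a polynomial $\tilde\xi$ with $|\tilde\xi-\xi|\le\eta/50$ on $\{|v|\le1/2\}$. For each near root $\xi$, each $y\in\mathcal N$ and each $\delta\in\{0,2\eta,\ldots,2D\eta\}$, define $\phi=(\phi',\phi_n)$ and $u=(u',u_n)$ by
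\[
\phi_n(v,v_n)=\xi(v)+y\Bigl(1+\frac{v_n}{10}\Bigr),\qquad u_n(z',w)=\frac{10}y\bigl(w+\delta-\tilde\xi(u'(z'))-y\bigr).
\]
Keep the pairs for which $Q\circ\phi$ has no zero. There are $\poly(k)$ of them in total, and $u_n$ has size $\poly(k)$.

\emph{Step 3: every point is served.} Let $|z|\le1$. Choose $(\phi',u')$ serving $z'$, and put $v^0=u'(z')$. An open disc of radius $\eta$ contains at most one of the $D+1$ points $w+\delta$. Hence one of these points, say $w_1=w+\delta$, is at distance at least $\eta$ from the values of all $D$ roots at $v^0$. Note that $|w_1-w|\le2^{-k-1}\le1/8$.

Let $\xi$ be a root for which $\varrho=|w_1-\xi(v^0)|$ is smallest. Since $0$ is a root, $\eta\le\varrho\le|w_1|\le9/8$, so $\xi$ is near. Choose $y\in\mathcal N$ within $\varrho/50$ of $w_1-\xi(v^0)$. For the corresponding pair,
\[
|u_n(z)|\le\frac{10(\varrho/50+\eta/50)}{0.98\,\varrho}<\frac12,\qquad\phi_n(u(z))=w_1+\xi(v^0)-\tilde\xi(v^0).
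\]
This gives the first two conditions in (\ref{serve}).

Let $\xi'$ be any near root. Put $g=\xi-\xi'$ and $\varrho'=|w_1-\xi'(v^0)|\ge\varrho$. Then $|g(v^0)|\le2\varrho'$. By (\ref{slow}), for every $(v,v_n)\in\D^n$,
\[
\bigl|\bigl(\phi_n(v,v_n)-\xi'(v)\bigr)-\bigl(w_1-\xi'(v^0)\bigr)\bigr|\le\frac{2\varrho'}{40}+\frac{\varrho}{50}+\frac{1.02\,\varrho}{10}<\frac{\varrho'}5 .
\]
Thus $\phi_n$ never equals a near root. Taking $\xi'=0$ gives $|\phi_n-w_1|<|w_1|/5$, so $|\phi_n-w|<1/2$. This is the third condition in (\ref{serve}). It also shows that $|\phi_n|<2$, so $\phi_n$ avoids the remaining roots. Hence $Q\circ\phi$ has no zero, and the pair was kept in Step 2.
\end{pf}

\begin{pf*}{Lemma \ref{roots}}
Let $Q=(z_1\cdots z_n)^kP$. Apply Lemma \ref{charts} to $\Delta_Q$ with parameter $k_1=C_2k^2$, where the integer $C_2=C_2(n)$ is large. Keep the pairs $(\phi,u)$ that serve some point of $\T^n$. By (\ref{serve}), every component of such a $\phi$ has modulus between $1/2$ and $3/2$. The coefficients $a_i\circ\phi$ are therefore bounded by $H=4^k$.

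By (A), the distinct roots of the monic polynomial $P(\phi(v),\cdot)$ are holomorphic in $v$. Their multiplicities are locally constant by continuity, and hence constant. Thus
\[
P(\phi(v),w)=\prod_{l=1}^D\bigl(w-\xi_l(v)\bigr),
\]
where each $\xi_l$ is holomorphic on $\D^n$ and bounded by $2H$. By (B), there are polynomials $\tilde\xi_l$ of size $O(k)$ within $2^{-k-1}$ of $\xi_l$ on $\{|v|\le1/2\}$. Put the tuple $\zeta_l=\tilde\xi_l\circ u$ $(l=1,\ldots,D)$ in the list. The number of tuples and their sizes are $\poly(k)$.

Suppose that $(\phi,u)$ serves $z\in\T^n$. Then the coefficients of $P(z,\cdot)$ and $P(\phi(u(z)),\cdot)$ differ by at most $\beta=2^{O(k)-k_1}$. By Ostrowski's theorem \cite[Appendix A]{Ost}, if two monic polynomials of degree $D$ have coefficients bounded by $H\ge1$ and differing by at most $\beta$, then their roots can be matched to within $4DH\beta^{1/D}$. Since $D\le k$, this is at most $2^{-k-1}$ when $C_2$ is large. The numbers $\zeta_l(z)$ therefore match the roots of $P(z,\cdot)$ to within $2^{-k}$.
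\end{pf*}

\end{document}
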